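# Regularity and Lavrentiev prox-regularization for optimal control of the wave equation with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of the linear wave equation with two-sided pointwise state constraints is studied in any dimension, for any admissible interior or boundary control operator. We assume a Slater condition, regular bounds, a desired state with one time derivative, and an actuator that is switched on and off smoothly. We prove that the optimal control has a square integrable time derivative. Hence the optimal state is continuous for interior control on any measurable set in dimensions two and three, and for Neumann boundary control in dimension two, although the states of square integrable controls are in general unbounded. In these cases a Lavrentiev prox iteration with a virtual control and a fixed parameter converges at an explicit algebraic rate. Without smooth switching half a derivative remains, and an example shows that the state constraint can then make the optimal control jump.

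**Mathematical subject classification:** 49N60, 49J20, 35L05, 49M37.

**Key words:** optimal control, wave equation, pointwise state constraints, regularity, boundary control, Lavrentiev regularization, prox regularization.

## 1 Introduction

When a vibrating system is controlled, its displacement usually has to stay within given limits at every point and at all times. The standard theory of such constraints rests on the continuity of the states (see [3]). For the wave equation in two or more space dimensions this basis is missing, since square integrable controls in general generate unbounded states.

The Lavrentiev prox-regularization of Gugat [11] illustrates the difficulty. His convergence theorem for elliptic problems with pure state constraints uses that the control to state map sends $L^2$ to $L^\infty$, assumes a bounded optimal control, and lets the regularization parameter tend to zero. The paper closes by pointing to hyperbolic systems. For the wave equation, $L^2$-multipliers for the regularized problems and numerical comparisons are given in [13], and penalty techniques are studied in [12]. Optimality conditions for hyperbolic problems with state constraints are derived in [20], and equilibrium problems are considered in [1]. To quantify the regularization error, one wants to know how regular the solution of the unregularized problem is.

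For distributed control of elliptic and parabolic equations, optimal controls are known to be smoother than their measure-valued multipliers suggest, see [4, 6]. Such results are related to the regularity theory of variational inequalities [2, 9], where the solution is compared with a spatial average or translate of itself. If the control acts on a subdomain or on the boundary, a spatial average of a state is in general not a state. For the wave equation without state constraints, it is shown in [7, 8] that exact controls of minimal norm inherit the regularity of the data if a smooth cutoff in time is used. We are not aware of a corresponding result under pointwise state constraints in several space dimensions.

In this paper we use such a cutoff, which we call a ramp. It may equal one outside two arbitrarily short intervals. Under a Slater condition and for regular data (assumptions (A1)–(A4) below) we prove that

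$$u_*\in H^1_0(0,T;U),$$

where $U$ is the space of control values. The result holds in every dimension and for every admissible control operator, and convex control constraints are allowed. No controllability condition and no information on the active set are required. It follows that the optimal state is continuous for interior control in dimension $N\le3$ and for Neumann boundary control in dimension $N\le2$.

The proof compares the optimal control with its symmetric average in time. Near the final time this average uses values of the state after $T$, where no constraint is imposed. However, for a free wave the time average with the kernel $\frac1{2h}e^{-|s|/h}$ equals the spatial average $(I+h^2A)^{-1}$. This is the operator that underlies elliptic Lavrentiev regularization, and it respects the bounds by the maximum principle. The identity itself is a classical formula of functional calculus (see [5]). To use it, we first prove that the control can be removed near both ends of the time interval with a negligible pointwise violation of the constraints.

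Section 2 states the problem and section 3 contains the regularity theorem. Section 4 shows what remains true without the ramp. In section 5 we use the theorem to obtain a convergence rate for a Lavrentiev prox iteration with a fixed parameter. Two examples in section 6 show that, for the class of problems considered, the ramp cannot be omitted and the exponent in $H^1$ cannot be raised.

## 2 The Hyperbolic Problem with pointwise state constraints

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain with boundary $\Gamma$. Put $Q=(0,T)\times\Omega$ and $H=L^2(\Omega)$. Let $A$ be the self-adjoint operator of the form

$$\int_\Omega\sum_{i,j}a_{ij}\,\partial_iy\,\partial_jz+a_0yz\,dx$$

on $H^1(\Omega)$ or on $H^1_0(\Omega)$. For $N=1$ the two boundary conditions may be mixed. The coefficients are bounded and measurable, $(a_{ij})$ is symmetric and uniformly elliptic, and $a_0\ge0$. For $\gamma\ge0$ let $X_\gamma=D((I+A)^\gamma)$, with dual space $X_{-\gamma}$. We write $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$.

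The semigroup $e^{-sA}$ preserves positivity and satisfies (see [22, Chapters 4 and 6])

$$\|e^{-sA}z\|_\infty\le\|z\|_\infty,\qquad \|e^{-sA}z\|_\infty\le C(1+s^{-N/4})\|z\|_H. \tag{1}$$

The eigenfunctions of $A$ are continuous on $\overline\Omega$ (see [10, 21]). Hence $X_\gamma$ is embedded in $C(\overline\Omega)$ for $\gamma>N/4$. The resolvent

$$R_s=(I+sA)^{-1}=\int_0^\infty e^{-r}e^{-rsA}\,dr$$

also preserves positivity and is a contraction in $L^\infty(\Omega)$.

Let $U$ be a separable Hilbert space and $B\in\mathcal L(U,X_{-1})$. For $f\in L^2(\mathbb R;U)$ vanishing for $t<0$, let $y=Gf$ be the solution on the whole time axis of

$$y''+Ay=Bf,\qquad y(t)=0\ \text{ for }t\le0. \tag{2}$$

The map $G$ commutes with translation, convolution and differentiation in time, as long as the inputs vanish for $t<0$. Norms and scalar products without an index are those of $L^2(\mathbb R;U)$ or $L^2(Q)$.

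**(A1)** The operator $B$ is *admissible*: $Gf\in C(\mathbb R;H)$ and $\sup_{t\le T+1}\|Gf(t)\|_H\le C\|f\|$.

If $B\in\mathcal L(U,X_{-\beta})$ with $0\le\beta\le1/2$, the energy estimate shows that $G$ is bounded into $C([0,T+1];X_{1/2-\beta})\cap C^1([0,T+1];X_{-\beta})$, so (A1) holds. Applying this to $f'$ and using (2), we also obtain

$$\|Gf\|_{C([0,T];X_{1-\beta})}\le C\|f\|_{H^1(\mathbb R;U)}. \tag{3}$$

Interior $L^2$-control on a measurable subset of $\Omega$ corresponds to $\beta=0$. By the trace theorem, Neumann $L^2$-control on a measurable subset of $\Gamma$ corresponds to any $\beta\in(1/4,1/2]$. Dirichlet $L^2$-control satisfies (A1) if the domain and the coefficients are smooth, see [18].

Put $d(t)=\min\{t,T-t\}$ and $I_\delta=[\delta,T-\delta]$.

**(A2)** The *ramp* $\theta\in C^1(0,T)$ satisfies $0<\theta\le1$, $|\theta'|\le Cd^{-m}\theta$ for some $m\ge1$, and $\theta\le C_nd^{\,n}$ for every $n$.

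For example, $\theta$ can equal $e^{-c/d(t)}$ near the two end points. Let $M\subset U$ be closed and convex with $0\in M$. The choice $M=U$ is allowed. Define

$$\mathcal U=\{u\in L^2(0,T;U):\ \theta(t)u(t)\in M\text{ a.e.}\},\qquad Su=G(\theta u).$$

Controls and $\theta$ are extended by zero to $\mathbb R$. The extension of $\theta$ is Lipschitz continuous. For $\kappa>0$ we consider the problem

$$\mathbf P\ \begin{cases}\text{minimize } K(u)=\frac12\|Su-y_d\|^2+\frac\kappa2\|u\|^2\ \text{ subject to}\\ u\in\mathcal U,\qquad y_a\le Su\le y_b\ \text{ in }Q.\end{cases}$$

**(A3)** We have $y_d\in H^1(0,T;H)$. The bounds $y_a,y_b$ and their first two time derivatives are in $L^\infty(Q)$, and for all $s>0$ and $t\in[0,T]$

$$e^{-sA}y_a(t)\ge y_a(t)-Cs,\qquad e^{-sA}y_b(t)\le y_b(t)+Cs. \tag{4}$$

**(A4)** There are a Slater control $\bar\eta\in\mathcal U$ and $\bar\epsilon>0$ with $y_a+\bar\epsilon\le S\bar\eta\le y_b-\bar\epsilon$ in $Q$.

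Condition (4) holds for constants $y_a<0<y_b$, and it is preserved if functions $z$ with $Az\in L^\infty(Q)$ are added. Nonzero initial data are therefore covered if their free wave $y^0$ satisfies $y^0,\partial_ty^0,Ay^0\in L^\infty(Q)$: subtract $y^0$ from $y_a$, $y_b$ and $y_d$.

The feasible set is nonempty, closed and convex, so $\mathbf P$ has a unique solution $u_*$. We put $y_*=Su_*$ and measure the constraint violation by

$$\operatorname{viol}(y)=\|(y-y_b)_++(y_a-y)_+\|_{L^\infty(Q)}.$$

**Lemma 2.1.** *There is a constant $C$ such that every $u\in\mathcal U$ with $\operatorname{viol}(Su)\le\nu$ satisfies*

$$K'(u_*)(u-u_*)\ge-C\nu,\qquad \frac\kappa2\|u-u_*\|^2\le K(u)-K(u_*)+C\nu.$$

**Proof.** The control $(\bar\epsilon u+\nu\bar\eta)/(\bar\epsilon+\nu)$ is feasible. The variational inequality for $u_*$ gives the first assertion with $C=K'(u_*)(\bar\eta-u_*)/\bar\epsilon$. The second follows from strong convexity. $\square$

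## 3 Regularity of the optimal control

In this section (A1)–(A4) are assumed. The symbol $O(h^\infty)$ denotes a quantity that is $O(h^n)$ for every $n$ as $h\to0$. We fix an integer $l>N/4$.

### 3.1 Averages in time

By a *kernel* we mean a bounded, compactly supported function $\xi\ge0$ on $\mathbb R$ with $\int\xi\le1$. We put

$$\epsilon(\xi)=1-\int\xi\,ds+\Big|\int s\,\xi\,ds\Big|+\int s^2\xi\,ds.$$

Extend $y_a,y_b$ to $t<0$ by their Taylor polynomials of first order. By (A4) there is $t_0>0$ such that $y_a\le0\le y_b$ on $[-t_0,0]$. Thus every state satisfies the bounds on that interval. Taylor's formula and (4) give two rules.

* **(T)** Suppose that the times entering $(\xi*y)(t)$ lie in $[-t_0,T]$ and that $y$ violates the bounds by at most $\nu$ at these times. Then $(\xi*y)(t)$ violates them by at most $\nu+C\epsilon(\xi)$.
* **(X)** Applying $e^{-sA}$ or $R_s$ increases the violation by at most $Cs$.

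Let $\delta\le1$, $t\in I_\delta$ and $|s-t|\le\delta^m/2$. Then $|d(s)-d(t)|\le d(t)/2$, and (A2) yields

$$|\log\theta(s)-\log\theta(t)|\le C|s-t|\,d(t)^{-m}\le C. \tag{5}$$

**Lemma 3.1.** *Let $w\in L^2(0,T;U)$ vanish outside $I_\delta$, and let $\xi$ be a kernel supported in $[-\delta^m/2,\delta^m/2]$. Define $\xi\star w=\theta^{-1}\,\xi*(\theta w)$. Then $S(\xi\star w)=\xi*Sw$, and $w\in\mathcal U$ implies $\xi\star w\in\mathcal U$. Moreover,*

$$\|\xi\star w\|\le C\|w\|,\qquad \|d^m(\xi\star w-\xi*w)\|\le C\|w\|\int|s|\,\xi\,ds. \tag{6}$$

*If $\xi$ is even, then*

$$(w,\xi\star w)\le(w,\xi*w)+C\|d^{-m}w\|^2\int s^2\xi\,ds. \tag{7}$$

**Proof.** The first two assertions follow from the time invariance of (2) and from the convexity of $M\ni0$. The map $w\mapsto\xi\star w$ has the integral kernel $\xi(t-s)\theta(s)/\theta(t)$, so (6) follows from (5) and Young's inequality. For even $\xi$, interchanging $s$ and $t$ gives

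$$(w,\xi\star w)=\iint\xi(t-s)\cosh\big(\log\theta(s)-\log\theta(t)\big)\,(w(t),w(s))_U\,ds\,dt.$$

By (5), the hyperbolic cosine differs from one by at most $C|t-s|^2d(t)^{-m}d(s)^{-m}$. This implies (7). $\square$

### 3.2 Properties of $(I+h^2A)^{-1}$

Fix an even function $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$. Fix also $0\le\phi\in C_c^\infty(0,1)$ with $\int\phi=1$. We use the kernels

$$\rho_h(s)=\frac1{2h}e^{-|s|/h}\,\psi(s/\sqrt h),\qquad \phi_h(s)=\frac1h\phi(s/h).$$

They satisfy $\int\rho_h=1-O(h^\infty)$, $\epsilon(\rho_h)\le Ch^2$ and $\epsilon(\phi_h)\le Ch$. Convolution with $\phi_h$ uses only past values. The next lemma converts convolution with $\rho_h$ into an average in space.

**Lemma 3.2.** *Let $y=Gf$, $t\le T+\frac12$ and $0<h\le\frac14$. Assume that either $f=0$ on $[t-\sqrt h,t+\sqrt h]$, or $B\in\mathcal L(U,X_{-\beta})$ with $0\le\beta<1-N/4$. Then, uniformly in $t$ and $f$,*

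$$\big\|(\rho_h*y)(t)-R_{h^2}y(t)-h^2R_{h^2}B(\rho_h*f)(t)\big\|_\infty=O(h^\infty)\|f\|. \tag{8}$$

**Proof.** We have $\rho_h-h^2\rho_h''=\delta_0+\chi_h$, where $\delta_0$ is the Dirac measure. The function $\chi_h$ is smooth and supported in $\sqrt h/2\le|s|\le\sqrt h$, and it is $O(h^\infty)$ together with each of its derivatives. Convolving (2) with $\rho_h$ gives

$$(I+h^2A)(\rho_h*y)=y+\chi_h*y+h^2B(\rho_h*f).$$

So it suffices to prove $\|(\chi_h*y)(t)\|_\infty=O(h^\infty)\|f\|$. For every test function $\chi$, equation (2) yields

$$(I+A)(\chi*y)=(\chi-\chi'')*y+B(\chi*f).$$

In the first case the last term vanishes at $t$ for $\chi_h$ and all its derivatives. Applying the identity $l$ times and using (A1), we bound $(\chi_h*y)(t)$ in $X_l$ by $O(h^\infty)\|f\|$. In the second case one application gives this bound in $X_{1-\beta}$. Both spaces are embedded in $L^\infty(\Omega)$. $\square$

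### 3.3 The ends of the time interval

Removing the control where $\theta$ is small changes the state very little in $H$. We need smallness in $L^\infty(\Omega)$, and here we use that the optimal state is bounded.

**Lemma 3.3.** *For every $n\ge1$ there is $C_n$ such that for all sufficiently small $\delta$ there is a control $w\in\mathcal U$ that vanishes outside $I_\delta$ and satisfies*

$$\|w-u_*\|+\operatorname{viol}(Sw)\le C_n\delta^n.$$

*In particular, $\|u_*\|_{L^2(\{d<\delta\};U)}=O(\delta^\infty)$ and $\|d^{-m}u_*\|<\infty$.*

**Proof.** The constants in this proof may depend on $n$. Put

$$h=\delta^{2n+m},\qquad f=\phi_h*(\theta u_*),\qquad y=Gf=\phi_h*y_*.$$

By (T) we have $\operatorname{viol}(y)\le Ch$. Since $y_*$ is bounded for $t\le T$, we also have $\|\partial_t^jy(t)\|_\infty\le C_jh^{-j}$ for $t\le T$.

Choose $\zeta\in C_c^\infty(\delta,T-\delta)$ with $0\le\zeta\le1$, $\zeta=1$ on $I_{2\delta}$ and $|\zeta^{(j)}|\le C_j\delta^{-j}$. Define $w=\zeta f/\theta\in\mathcal U$. The function $(1-\zeta)f$ involves only values of $\theta u_*$ at times with $d\le3\delta$. Hence (A1) and (A2) imply

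$$\sup_{t\le T}\|Sw(t)-y(t)\|_H=O(\delta^\infty). \tag{9}$$

First we estimate the violation. On $[0,T]$ the function $r=Sw-\zeta y$ satisfies an equation in which $B$ no longer appears:

$$r''+Ar=g,\qquad g=-2\zeta'y'-\zeta''y.$$

We have $\|\partial_t^jr\|_H\le C_jh^{-j}$ and $\|\partial_t^jg\|_\infty\le C_jh^{-j-2}$. With $D=1-\partial_t^2$, the equation reads $r=R_1(g+Dr)$. Repeated substitution gives

$$(I+A)r=\sum_{j=0}^{l}R_1^jD^jg+R_1^lD^{l+1}r.$$

The operator $R_1$ is a contraction in $L^\infty(\Omega)$, and $R_1^l$ maps $H$ into $L^\infty(\Omega)$. Therefore $\|r\|_\infty+\|Ar\|_\infty\le Ch^{-2l-2}$. With $\sigma=h^{2l+3}$ we obtain

$$\|r-e^{-\sigma A}r\|_\infty\le\sigma\|Ar\|_\infty\le Ch.$$

Since $\sigma$ is a fixed power of $\delta$, (1) and (9) yield $\|e^{-\sigma A}(Sw-y)\|_\infty\le Ch$. Now $r=(Sw-y)+(1-\zeta)y$, and thus

$$Sw=\zeta y+r=\zeta y+(1-\zeta)e^{-\sigma A}y+O(h)\quad\text{in }L^\infty(Q).$$

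The first two terms on the right form a convex combination. By (X) it follows that $\operatorname{viol}(Sw)\le Ch$.

Next we estimate the cost. By (5) we have $\|w\|\le(1+Ch\delta^{-m})\|u_*\|$. For $0<s<T$ we have $\|y_*(\cdot-s)\|\le\|y_*\|$ in $L^2(Q)$. Moving the translation to $y_d$ and using (A3) gives $|(y_d,y_*(\cdot-s)-y_*)|\le Cs$. Hence

$$\|y_*(\cdot-s)-y_d\|^2\le\|y_*-y_d\|^2+Cs. \tag{10}$$

By convexity and (9), we conclude that $K(w)\le K(u_*)+Ch\delta^{-m}=K(u_*)+C\delta^{2n}$. Lemma 2.1 now gives $\|w-u_*\|\le C\delta^n$.

Since $w=0$ where $d<\delta$, the decay of $u_*$ follows. Summation over dyadic values of $\delta$ shows that $\|d^{-m}u_*\|<\infty$. $\square$

### 3.4 The regularity theorem

**Theorem 3.4.** *Assume (A1)–(A4). Then*

$$u_*\in H_0^1(0,T;U),\qquad y_*\in C^1([0,T];H).$$

*If $B\in\mathcal L(U,X_{-\beta})$ with $0\le\beta\le1/2$, then $y_*\in C([0,T];X_{1-\beta})$. If in addition $\beta+N/4<1$, then $y_*\in C(\overline Q)$. This is the case for interior control on any measurable set if $N\le3$, and for Neumann boundary control if $N\le2$.*

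**Proof.** Let $h$ be small and put $\delta=h^{1/(2m+2)}$, so that

$$3\sqrt h=3\delta^{m+1}\le\delta^m/2\le\delta/2. \tag{11}$$

Lemma 3.3 with $n=4m+4$ provides $w\in\mathcal U$, vanishing outside $I_\delta$, with

$$\|w-u_*\|+\operatorname{viol}(Sw)\le Ch^2.$$

In particular, $\|d^{-m}w\|\le\|d^{-m}u_*\|+C\delta^{-m}h^2\le C$. Put $y=Sw$ and $\tilde w=\rho_h\star w\in\mathcal U$. Then $S\tilde w=\rho_h*y$.

First we show that $\tilde w$ is almost feasible. For $t\le T-\sqrt h$, rule (T) bounds the violation of $(\rho_h*y)(t)$ by $Ch^2$. For $t\in[T-\sqrt h,T]$, the input $\theta w$ vanishes on $[t-\sqrt h,\infty)$ by (11). Lemma 3.2 then gives $(\rho_h*y)(t)=R_{h^2}y(t)+O(h^\infty)$ in $L^\infty(\Omega)$, and (X) applies. Thus $\operatorname{viol}(S\tilde w)\le Ch^2$.

By Lemma 2.1 we have $K'(u_*)(\tilde w-u_*)\ge-Ch^2$. Since $K'$ is Lipschitz continuous and $\|w-u_*\|\le Ch^2$, also $K'(w)(\tilde w-w)\ge-Ch^2$. This means

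$$\kappa\,(w,w-\tilde w)\le(y-y_d,\rho_h*y-y)+Ch^2. \tag{12}$$

Define

$$E=\int\rho_h(s)\,\|w(\cdot+s)-w\|^2\,ds.$$

We have $(w,\rho_h*w)=\|w\|^2\int\rho_h-E/2$. Hence (7) yields

$$(w,w-\tilde w)\ge E/2-Ch^2. \tag{13}$$

Now we estimate the right-hand side of (12). For $0<s\le\sqrt h$ put $z_s=y(\cdot+s)-y$. Since $s<\delta$, this is the state generated by the input $(\theta w)(\cdot+s)-\theta w$, and it vanishes for $t\le0$. By (A1) and the Lipschitz continuity of $\theta$,

$$\sup_{t\le T}\|z_s(t)\|_H\le C\big(\|w(\cdot+s)-w\|+s\big).$$

Since $\rho_h$ is even, we have in $L^2(Q)$

$$\rho_h*y-y=\int_0^{\sqrt h}\rho_h(s)\,\big(z_s-z_s(\cdot-s)\big)\,ds+O(h^\infty).$$

A change of variables gives

$$\begin{aligned}\big(y-y_d,\,z_s-z_s(\cdot-s)\big)&=\int_0^{T-s}\big(y_d(t+s)-y_d(t)-z_s(t),\,z_s(t)\big)_H\,dt+\int_{T-s}^T(y-y_d,z_s)_H\,dt\\&\le Cs\,\sup_{t\le T}\|z_s(t)\|_H.\end{aligned}$$

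By the Cauchy–Schwarz inequality, the right-hand side of (12) is therefore at most $Ch\sqrt E+Ch^2$. Together with (13) this implies $E\le Ch^2$. As $\|w-u_*\|\le Ch^2$, we obtain

$$h^{-2}\int\rho_h(s)\,\|u_*(\cdot+s)-u_*\|^2\,ds\le C.$$

By Plancherel's theorem, the left-hand side is the integral of $\|\hat u_*(\tau)\|_U^2$ with the weight $2h^{-2}\int\rho_h(s)(1-\cos s\tau)\,ds$. This weight is nonnegative and tends to $2\tau^2$ as $h\to0$. Fatou's lemma shows that the extension of $u_*$ by zero is in $H^1(\mathbb R;U)$, that is, $u_*\in H^1_0(0,T;U)$.

Consequently $\theta u_*\in H^1(\mathbb R;U)$ and $y_*'=G((\theta u_*)')\in C(\mathbb R;H)$. The remaining assertions follow from (3) and the embedding of $X_{1-\beta}$ in $C(\overline\Omega)$. $\square$

**Remark 3.5.** Consider Neumann boundary control for $A=-\Delta$ on a smooth domain in $\mathbb R^3$. By [19], for $f\in L^2$ and $\frac12<\gamma<\frac35$ we have $(Gf)'\in C([0,T];H^{\gamma-1}(\Omega))$. Theorem 3.4 allows us to take $f=(\theta u_*)'$, so $\Delta y_*=y_*''$ belongs to this space. Interior elliptic regularity gives $y_*\in C([0,T];H^{1+\gamma}_{\rm loc}(\Omega))$. Hence $y_*$ is continuous on $[0,T]\times\Omega$ in this case as well.

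## 4 The Hyperbolic Problem without a ramp

Now let $\theta=1$ on $(0,T)$. Lemma 2.1, rule (X) and inequality (10) do not depend on (A2). Part (c) of the next result uses the invariance argument of [2].

**Theorem 4.1.** *Let $\theta=1$ and assume (A1), (A3) and (A4).*

*(a) We have $\|u_*(\cdot-s)-u_*\|^2\le C|s|$ for all $s$.*

*(b) If $B\in\mathcal L(U,H)$, then $y_*\in C([0,T];X_\gamma)$ for all $\gamma<3/4$. Thus $y_*\in C(\overline Q)$ if $N\le2$.*

*(c) If $M=U=H$ and $B=I$, then $u_*\in L^2(0,T;X_{1/2})$ and $y_*\in C([0,T];X_1)$. Thus $y_*\in C(\overline Q)$ if $N\le3$.*

**Proof.** (a) It suffices to consider small $s>0$. Let $w$ be the restriction of $u_*(\cdot-s)$ to $(0,T)$. In $Q$ we have $Sw=y_*(\cdot-s)$, so $\operatorname{viol}(Sw)\le Cs$. By (10),

$$K(w)\le K(u_*)+Cs-\frac\kappa2\int_{T-s}^T\|u_*\|_U^2\,dt.$$

Lemma 2.1 gives $\|w-u_*\|^2+\int_{T-s}^T\|u_*\|_U^2\,dt\le Cs$, which is the assertion.

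(b) Write $u_*=\phi*u_*+\sum_{j\ge0}g_j$ with $g_j=(\phi_{2^{-j-1}}-\phi_{2^{-j}})*u_*$. By (a), $\|g_j\|\le C2^{-j/2}$ and $\|g_j'\|\le C2^{j/2}$. By the energy estimate and (3), $Gg_j$ is of order $2^{-j/2}$ in $C([0,T];X_{1/2})$ and of order $2^{j/2}$ in $C([0,T];X_1)$. By interpolation, $\sum_jGg_j$ converges in $C([0,T];X_\gamma)$ for $\gamma<3/4$.

(c) Put $L=I-e^{-sA}$. The control $e^{-sA}u_*$ has the state $e^{-sA}y_*$, whose violation is at most $Cs$. Since $0\le L\le sA$ and $L$ commutes with $S$, Lemma 2.1 and the energy estimate give

$$\kappa\|L^{1/2}u_*\|^2\le\|y_d\|\,\|Ly_*\|+Cs\le C\sqrt s\,\|L^{1/2}u_*\|+Cs.$$

Hence $\|L^{1/2}u_*\|^2\le Cs$. Letting $s\to0$ we get $A^{1/2}u_*\in L^2(Q)$. The energy estimate for the input $A^{1/2}u_*$ completes the proof. $\square$

## 5 Lavrentiev Prox Regularization

In this section we assume (A1)–(A4) and

$$N\in\{2,3\},\qquad B\in\mathcal L(U,X_{-\beta}),\qquad\beta\ge0,\qquad\alpha:=1-\beta-\frac N4>0. \tag{14}$$

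Note that $\alpha\le1/2$. We put

$$p=\frac{2\alpha}{N+3\alpha}.$$

In [11] the term $\lambda(u-v)$ is added to the state constraint. Our control is in general not a function on all of $Q$. Following the virtual control concept of [17], we therefore apply this term to an auxiliary control $q\in L^2(Q)$. For $\lambda>0$ and $v\in L^2(Q)$ we define

$$\mathbf P_{\lambda,v}\ \begin{cases}\text{minimize } K(u)+\frac12\|q\|^2\ \text{ subject to}\\ u\in\mathcal U,\qquad y_a\le\lambda(q-v)+Su\le y_b\ \text{ in }Q.\end{cases}$$

This problem is feasible and strongly convex, so it has a unique solution. Let $\omega(\lambda)$ be the optimal value of $\mathbf P_{\lambda,0}$ and let $\omega_*=K(u_*)$.

**Lavrentiev Prox-Regularization Algorithm with a fixed parameter:**

> **Start:** Fix $\lambda>0$ and put $q_0=0$.
>
> **Step $k\ge1$:** Compute the solution $(u_k,q_k)$ of $\mathbf P_{\lambda,q_{k-1}}$.

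The first step is the non-prox regularization. As the proof of Theorem 5.2 shows, the iteration is a method of multipliers with a constant penalty (see [23], and [16] for a variant with increasing penalties for elliptic state constraints). What is new here is the rate for the wave equation.

### 5.1 The error in the optimal value

For elliptic problems, the connection between the regularity of the state and the order of a penalty method is developed in [15]. In our situation only the optimal state is known to be regular, so we smooth the solution of the regularized problem in time.

**Lemma 5.1.** *For all $\lambda>0$ we have $0\le\omega_*-\omega(\lambda)\le C\lambda^{2p}$.*

**Proof.** The pair $(u_*,0)$ is feasible for $\mathbf P_{\lambda,0}$, so $0\le\omega(\lambda)\le\omega_*$. It remains to consider small $\lambda$. Let $(u,q)$ solve $\mathbf P_{\lambda,0}$ and put $e=u-u_*$. We have $\|u\|\le C$. Define

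$$h=\lambda^p,\qquad\sigma=h^{1/\alpha}\le h^2,\qquad\delta=h^{1/(2m+2)}.$$

Then (11) holds, and

$$\lambda h^{-N/2-1}\le\lambda\sigma^{-N/2}h^{-1/2}=h. \tag{15}$$

We use the kernels

$$\xi_0=\rho_h*\rho_\sigma,\qquad\xi_1=\rho_h*\phi_{h^2},\qquad\xi=\rho_h*\rho_\sigma*\phi_{h^2}.$$

Each is supported in $[-3\sqrt h,3\sqrt h]$, has $L^2$-norm at most $Ch^{-1/2}$, and satisfies $\epsilon(\cdot)\le Ch^2$. For a control $v$ put $\Pi v=\xi\star(1_{I_\delta}v)$. Then $\Pi u\in\mathcal U$.

First we prove

$$\operatorname{viol}(S\Pi u)\le Ch^2+Ch(\|e\|+\|q\|). \tag{16}$$

From (1), the spectral theorem and the integral formula for $R_s$ we obtain

$$\|R_sz\|_\infty\le Cs^{-\gamma-N/4}\|z\|_{X_{-\gamma}},\qquad\gamma\in\{0,\beta\},\quad0<s\le1. \tag{17}$$

Let $f=\theta1_{I_\delta}u$ and $y=Gf$, so that $S\Pi u=\xi*y$. Extend $q$ by zero to $t<0$. The function $z=Su+\lambda q$ satisfies the bounds on $[-t_0,T]$. By (A1) and (A2), on that interval we have $y=z-\lambda q+O(h^\infty)$, uniformly in $H$. We apply Lemma 3.2 with the parameter $\sigma$ and convolve with $\xi_1$. This gives, in $L^\infty(Q)$,

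$$\xi*y=R_{\sigma^2}(\xi_1*y)+\sigma^2R_{\sigma^2}B(\xi*f)+O(h^\infty).$$

By Theorem 3.4, $u_*$ is bounded with values in $U$. By (17) and $\sigma^{2\alpha}=h^2$, the second term is thus at most $Ch^2(1+h^{-1/2}\|e\|)$. For the first term we distinguish two cases.

If $t\le T-\sqrt h$, only times in $[-t_0,T]$ enter $(\xi_1*y)(t)$. By (T) and (X), the contribution of $z$ violates the bounds by at most $Ch^2$. By (17), the contribution of $\lambda q$ is at most $C\lambda\sigma^{-N/2}h^{-1/2}\|q\|$, and that of the remainder is $O(h^\infty)$.

If $t>T-\sqrt h$, then $(\xi_1*f)(t)=0$. A second application of Lemma 3.2 shows that the first term equals $R_{\sigma^2}R_{h^2}(\phi_{h^2}*y)(t)+O(h^\infty)$. This involves only past values of $y$. The contribution of $z$ again violates the bounds by at most $Ch^2$, and that of $\lambda q$ is at most $C\lambda h^{-N/2}h^{-1}\|q\|$. In both cases (15) yields (16).

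Next we prove

$$K'(u_*)(\Pi e-e)\le Ch\|e\|,\qquad K'(u_*)(\Pi u_*-u_*)\le Ch^2. \tag{18}$$

Recall that $K'(u_*)v=(a,Sv)+\kappa(u_*,v)$ with $a=y_*-y_d$. By Theorem 3.4, the extension of $a$ by zero outside $[0,T]$ has bounded variation with values in $H$. Hence

$$F_v(s)=\int_0^T\big(a(t),Sv(t-s)\big)_H\,dt$$

is Lipschitz continuous on $[-1,1]$ with constant $C\|v\|$. Since $y_*\in C^1(\mathbb R;H)$, the derivative of $F_{u_*}$ is Lipschitz continuous for the same reason. Now

$$(a,S\Pi v-Sv)=\int\xi F_v\,ds-F_v(0)+O(h^\infty)\|v\|.$$

This is $O(h)\|e\|$ for $v=e$, and it is $O(h^2)$ for $v=u_*$.

For the control terms we use $u_*\in H^1(\mathbb R;U)$ and $\|d^{-m}u_*\|<\infty$. For any kernel $\eta$ and control $v$ to which Lemma 3.1 applies, (6) gives

$$|(u_*,\eta\star v-v)|\le C\Big(1-\int\eta\,ds+\int|s|\,\eta\,ds\Big)\|v\|. \tag{19}$$

Since the norm of $u_*$ outside $I_\delta$ is $O(h^\infty)$, it follows that $|(u_*,\Pi e-e)|\le Ch\|e\|$. Finally, with $w=1_{I_\delta}u_*$ we have $\Pi u_*=\phi_{h^2}\star(\xi_0\star w)$, where $\xi_0\star w$ vanishes outside $I_{\delta/2}$. We apply (19) to $\phi_{h^2}$ and (7) to the even kernel $\xi_0$, and obtain

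$$(u_*,\Pi u_*)\le(w,\xi_0\star w)+Ch^2\le\|u_*\|^2+Ch^2.$$

This proves (18).

Write $e=(\Pi u-u_*)-(\Pi u_*-u_*)-(\Pi e-e)$. Lemma 2.1, (16) and (18) imply $K'(u_*)e\ge-Ch^2-Ch(\|e\|+\|q\|)$. By Young's inequality,

$$\omega(\lambda)-\omega_*\ge K'(u_*)e+\frac\kappa2\|e\|^2+\frac12\|q\|^2\ge-Ch^2.\qquad\square$$

### 5.2 Convergence for a fixed parameter

**Theorem 5.2.** *Assume (A1)–(A4) and (14). There is a constant $C$ such that for all $\lambda>0$ and $k\ge1$*

$$\|u_k-u_*\|\le C\Big(\frac\lambda{\sqrt k}\Big)^{p}.$$

*For $k\ge2$ the constraint violation satisfies*

$$\|(Su_k-y_b)_++(y_a-Su_k)_+\|\le\lambda\|q_k-q_{k-1}\|\le C\Big(\frac\lambda{\sqrt k}\Big)^{1+p}.$$

**Remark 5.3.** For interior control, $p=2/7$ if $N=2$ and $p=2/15$ if $N=3$. For Neumann control with $N=2$, every $p<2/11$ is obtained. We do not claim that these exponents are optimal.

**Proof.** We combine Lemma 5.1 with the dual proximal point argument of [23, 14]. Let $Z$ be the set of $z\in L^2(Q)$ with $y_a\le z\le y_b$, and define

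$$\Phi(\mu)=\min_{u\in\mathcal U,\ z\in Z}\ K(u)+(\mu,Su-z),\qquad\mu\in L^2(Q).$$

Put $\mu_k=-q_k/\lambda$ and $z_k=Su_k+\lambda(q_k-q_{k-1})$. In the variables $(u,z)$, the optimality condition of step $k$ says that $(u_k,z_k)$ attains the minimum in $\Phi(\mu_k)$. Comparison with $(u_*,y_*)$ gives

$$\frac\kappa2\|u_k-u_*\|^2\le\omega_*-\Phi(\mu_k). \tag{20}$$

Since $Su_k-z_k=\lambda^2(\mu_k-\mu_{k-1})$, we have for all $\mu$

$$\Phi(\mu)-\Phi(\mu_k)\le\lambda^2(\mu-\mu_k,\mu_k-\mu_{k-1})\le\frac{\lambda^2}2\big(\|\mu-\mu_{k-1}\|^2-\|\mu-\mu_k\|^2\big). \tag{21}$$

The choice $\mu=\mu_{k-1}$ yields

$$\Phi(\mu_k)\ge\Phi(\mu_{k-1})+\|q_k-q_{k-1}\|^2. \tag{22}$$

Let $\Lambda=\lambda/\sqrt k$. Summing (21) and using (22), we get $\Phi(\mu_k)\ge\Phi(\mu)-\frac12\Lambda^2\|\mu\|^2$. Let $(u,q)$ solve $\mathbf P_{\Lambda,0}$ and take $\mu=-q/\Lambda$. Then $\Phi(\mu)=K(u)+\|q\|^2$, and hence $\Phi(\mu_k)\ge\omega(\Lambda)$. The first assertion follows from (20) and Lemma 5.1.

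Add the first inequality of (21) for step $k$ with $\mu=\mu_{k+1}$ to that for step $k+1$ with $\mu=\mu_k$. This shows that $\|q_k-q_{k-1}\|$ is nonincreasing. For $k\ge2$ and $j=\lfloor k/2\rfloor$, (22) therefore implies

$$(k-j)\|q_k-q_{k-1}\|^2\le\omega_*-\Phi(\mu_j)\le C\Lambda^{2p}.$$

As $z_k\in Z$, the violation is at most $\|Su_k-z_k\|=\lambda\|q_k-q_{k-1}\|$, and the second assertion follows. $\square$

## 6 Examples

In both examples we consider the string $y_{tt}=y_{xx}$ on $\Omega=(0,1)$ with $y(t,0)=f(t)$ and $y_x(t,1)=0$. For $t<2$ the state is

$$y(t,x)=f(t-x)+f(t+x-2).$$

We choose $M=U=\mathbb R$, $\kappa=1$, $y_a=-1$ and $y_b=1$. Then (A1) holds, and zero is a Slater control.

**Example 1.** Let $\theta=1$, $T=5/4$ and $y_d=3$. We claim that

$$u_*(t)=\begin{cases}\frac12&\text{if }t<\frac12,\\[2pt]\min\Big\{1,\ \dfrac{3(T-t)}{1+T-t}\Big\}&\text{if }t>\frac12.\end{cases}$$

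The characteristic variables $a=t-x$ and $b=t+x-2$ are both positive in $Q$ only if $a+b<1/2$. Hence this control is feasible. Integration in these variables gives

$$\nabla K(u)(t)=(1+T-t)\,u(t)+\frac12\int_0^{(1/2-t)_+}u\,ds-3(T-t).$$

On $(0,\frac12)$ the function $g=-\nabla K(u_*)$ equals $\frac52-\frac94t$, so it is positive and decreasing there.

Let $u$ be feasible. The constraint near $x=0$ gives $u\le1$, so $g\,(u-u_*)\le0$ on $(\frac12,T)$. Moreover, $u(a)+u(b)\le1$ for almost all $a,b>0$ with $a+b<\frac12$, which forces $u\le\frac12$ on $(0,\frac14)$. The constraint at time $T$ gives $u(t)+u(\frac12-t)\le1$ for almost all $t\in(0,\frac14)$. Therefore

$$\int_0^{1/2}g\,(u-u_*)\,dt=\int_0^{1/4}g(\tfrac12-t)\big[u(t)+u(\tfrac12-t)-1\big]+\big[g(t)-g(\tfrac12-t)\big]\big[u(t)-\tfrac12\big]\,dt\le0.$$

This proves optimality.

The optimal control jumps from $1/2$ to $1$ at $t=1/2$. Without the state constraint, the equation $\nabla K(u)=0$ shows that the optimal control is Lipschitz continuous on $[0,T]$. So the jump is created by the constraint. Hence (A2) cannot be dropped from Theorem 3.4, even for regularity in the interior of $(0,T)$, and Theorem 4.1(a) is sharp.

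**Example 2.** Let $T=1$, and let $\theta$ satisfy (A2) with $\theta=1$ on $[\frac14,\frac34]$. Let $y_d(t,x)=g(t-x)$ with $0\le g\in H^1(-1,1)$. Now the problem can be solved pointwise in time. On $[\frac14,\frac34]$ we obtain

$$u_*(t)=\min\Big\{1,\ \frac{1-t}{2-t}\,g(t)\Big\}.$$

If $g\le1$, then $u_*$ has exactly the regularity of $g$ on this interval. So under our assumptions, $H^1$ cannot be replaced by $H^s$ with $s>1$ in Theorem 3.4. For the constant desired state $g=3$, the constraint produces a kink at $t=1/2$.

## 7 Conclusion

Under a Slater condition and for regular data, the optimal control of a state-constrained wave equation has one derivative in time if the actuator is switched on and off smoothly. This holds wherever the control acts. For interior control in dimensions two and three, and for Neumann control in dimension two, it yields continuous optimal states and a convergence rate for a Lavrentiev prox iteration whose parameter stays fixed. Without the ramp, half a derivative is the best general result. We have not decided whether the optimal state is always continuous in three dimensions when the control acts on a proper subdomain and no ramp is used.
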